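# Exploration–Exploitation in SMDPs at the Exact Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The known upper and lower bounds on the regret of learning with temporally-extended actions differ by polynomial and logarithmic factors. In this paper, we determine the minimax expected regret of communicating semi-Markov decision processes (SMDPs) up to a universal constant, once the horizon exceeds an explicit threshold. The algorithm runs in polynomial time, knows neither the diameter nor the bias span, and needs only finite variances. Its lower-order term is linear, up to logarithms, in the diameter $D$ and in the number $SA$ of state-action pairs. The result is new even for MDPs, where it gives regret $O(\sqrt{DSAT})$, with no logarithmic factor, as soon as $T\ge DSA\,\mathrm{polylog}(DSA)$. For general SMDPs one logarithm remains in the rate, that of the ratio between the longest and the shortest mean holding time, and we prove that it is necessary.

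## 1 Introduction

Options (Sutton et al., 1999) let an agent commit to a behaviour for a random number of steps, and an MDP controlled through options is an SMDP. Fruit and Lazaric (2017) gave the first regret analysis of this model. For rewards of at most one per unit of time, their algorithm UCRL-SMDP has regret
$$O\Big((D\sqrt S+\mathcal C)\sqrt{SAn\log(n/\delta)}\Big)\tag{1}$$
after $n$ decision steps. The term $\mathcal C$ describes the holding times and rewards, and it grows as $\sqrt{\log n}$ when they are unbounded. Later work reduced the prior knowledge needed about the options (Fruit et al., 2017), and treated finite horizons (Drappo et al., 2023) and exponential holding times (Gao and Zhou, 2022). More is known for average-reward MDPs, where the lower bound $\Omega(\sqrt{DSAT})$ of Jaksch et al. (2010) has been matched up to logarithms for large $T$ (Zhang and Ji, 2019; Boone and Zhang, 2024). The best guarantee without prior knowledge is $\widetilde O(\sqrt{HSAT}+H^2S^3A)$, where $H\le D$ is the bias span (Zamir et al., 2026a). Rates that are sharp up to constants were obtained recently in two other settings: with a generative model (Zurek and Chen, 2026), and in episodic MDPs, with a lower-order term quadratic in $S$ (Zamir et al., 2026b).

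In this paper, we introduce the algorithm MOSS-SMDP (Sect. 3) and bound its expected regret by
$$O\Big(\sqrt{\big(H\tau_{\max}+\sigma^2\log(e\Lambda)\big)SAn}+(D+\tau_{\max}+\kappa)SA\log^7(en\Lambda)\Big).$$
Here $\tau_{\max}$ bounds the mean holding times, $\sigma$ and $\kappa$ measure the noise, and one can always take $\Lambda=\tau_{\max}/\tau_{\min}$. The bound removes the factors $\log n$ from the leading term and the extra powers of $S$ from the lower-order term at the same time. We also prove a high-probability version and a lower bound that matches the leading term (Sect. 4). Finally, we apply these results to MDPs with options (Sect. 5).

## 2 Preliminaries

**SMDPs.** An SMDP $M$ has $S$ states and at most $A$ actions per state. At decision step $i$ the agent plays a pair $x_i=(s_i,a_i)$. It observes a reward $r_i$, a holding time $\tau_i\ge0$ and a state $s_{i+1}$, whose joint law depends only on $x_i$. For $x=(s,a)$, we write $\bar r_x$ and $\bar\tau_x$ for the mean reward and holding time, and $P_x$ for the law of the next state. For a function $f$ on states, $\mathbb V_x(f)$ is its variance under $P_x$, $\|f\|$ is its sup norm, $\mathrm{sp}(f)=\max f-\min f$, and
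$$\nabla_xf=f(s)-P_xf .$$
Let $d_{s'}(s)$ be the least expected time needed to reach $s'$ from $s$. We assume that the diameter $D=\max_{s,s'}d_{s'}(s)$ is finite.

**Assumption 1.** The agent knows $R_{\max},\tau_{\max},\sigma>0$, $\Lambda\ge1$ and $\kappa\ge0$ such that every pair satisfies $0<\bar\tau_x\le\tau_{\max}$, $0\le\bar r_x\le R_{\max}\bar\tau_x$, and
$$\mathrm{Var}_x(r/R_{\max})\vee\mathrm{Var}_x(\tau)\le\sigma^2\min\{1,\Lambda\bar\tau_x/\tau_{\max}\},\qquad \mathrm{Var}_x(\tau)\le\kappa\bar\tau_x .$$

The variance conditions cover both cases of Fruit and Lazaric (2017). The proof is in App. A.

**Lemma 1.** Suppose the means are as in Asm. 1.

1. Let $\bar\tau_x\ge\tau_{\min}$, and let the reward and holding time of each pair be sub-exponential with parameters $(\sigma_r,b_r)$ and $(\sigma_\tau,b_\tau)$. Then one can take $\sigma=(\sigma_r/R_{\max})\vee\sigma_\tau$, $\Lambda=\tau_{\max}/\tau_{\min}$ and $\kappa=2c(5+\log(c/\tau_{\min}))$, where $c=\tau_{\max}+\sigma_\tau+b_\tau$.
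2. Let $\tau\le T_{\max}$ and $r\in[0,R_{\max}T_{\max}]$. Then one can take $\sigma^2=T_{\max}\tau_{\max}$, $\Lambda=1$ and $\kappa=T_{\max}$.

We use two classical optimality equations.

**Proposition 1** (Fruit and Lazaric, 2017, App. A; Bertsekas and Tsitsiklis, 1991). The optimal reward per unit of time is a constant $\rho^*\in[0,R_{\max}]$. There is a bias function $h$ such that the gaps
$$\Gamma_x=\nabla_xh+\rho^*\bar\tau_x-\bar r_x$$
are non-negative and vanish for some action in every state. Moreover, every state $s\ne s'$ has an action with $\nabla_xd_{s'}=\bar\tau_x$.

We normalize $\min h=0$ and set $H=\mathrm{sp}(h)/R_{\max}$. Summing $\nabla_xh\ge-R_{\max}\bar\tau_x$ along a fastest route between two states gives $H\le D$.

**Learning in SMDPs.** The regret of Fruit and Lazaric (2017) and the associated pseudo-regret are
$$\Delta(n)=\sum_{i=1}^n(\rho^*\tau_i-r_i),\qquad \overline\Delta(n)=\sum_{i=1}^n(\rho^*\bar\tau_{x_i}-\bar r_{x_i}).$$
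They have the same expectation.

## 3 MOSS-SMDP

In this section and in Apps. B and C we choose units so that $R_{\max}=\tau_{\max}=1$. Given $n\ge SA$ and $\delta\in(0,1]$, let
$$N=\frac n{SA},\qquad \ell=\log\frac e\delta,\qquad L=\Big\lceil12\log\frac{en\Lambda}\delta\Big\rceil .$$
The algorithm (Fig. 1) fixes a target gain $\rho$ and lowers a value function until the data refute that target.

**Estimates.** Let $\mathcal M$ be the set of powers of two in $[L,n]$. The *sample size* $m$ of a pair is the largest element of $\mathcal M$ not exceeding its number of visits, or $0$ if there is none. All estimates use the first $m$ observations of the pair. We write $\omega=L/m$, and $\widehat P_x$ and $\widehat{\mathbb V}_x$ for the empirical transition law and variance.

Let $\mathrm{med}_k$ be a median of the averages of $k$ disjoint groups of $\lfloor m/k\rfloor$ observations (see Bubeck et al., 2013). Put
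$$k_m=\big\lceil4\log(e\Lambda/\delta)+4|\log(m/N)|\big\rceil\le L,\qquad \beta_m=8\sigma\sqrt{k_m/m}.$$
The optimistic reward and holding time are the projections on $[0,1]$ of
$$\tilde r_x=\mathrm{med}_{k_m}(r)+\beta_m,\qquad \tilde\tau_x=\min\big\{\mathrm{med}_{k_m}(\tau)-\beta_m,\ 2\,\mathrm{med}_L(\tau)-64\kappa\omega\big\}.$$

**Exploration bonus.** For a *budget* $B\ge1$ define
$$\phi_B(v,m)=(\ell v)^{2/5}B^{1/5}m^{-3/5},\qquad \bar\phi_B(v,m)=\min\{\phi_B(v,m),\sqrt{v\omega}\},$$
$$b_x(V)=15\,\bar\phi_B\big(\widehat{\mathbb V}_x(V),m\big)+15\|V\|\omega,\qquad Q_V(x)=\tilde r_x-\rho\tilde\tau_x+\widehat P_xV+b_x(V).$$
When $m=0$ we set $Q_V(x)=+\infty$ and $\tilde\tau_x=0$. The function $\phi_B$ is a Bernstein bonus whose confidence level decreases as $vm$ grows. Shrinking confidence levels come from MOSS (Audibert and Bubeck, 2009), and Zamir et al. (2026b) made them variance-dependent in episodic MDPs.

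> **Initialization:** clock $t=1$, ceiling $\bar\lambda=1$, credit $c=1$.
>
> **Repeat** the following *round* until $n$ decision steps have been taken.
>
> 1. Set $t_0:=t$ and the *level* $\lambda:=\bar\lambda-c/(4t_0)$.
> 2. **For** $B=1,2,4,\dots$ with $B\le N$, run an *attempt*. Set $\rho:=\lambda+B/N$ and $V:=0$, and alternate two operations.
>    - *Plan.* While some state has $V(s)-1/n\ge\max_aQ_V(s,a)$, decrement $V(s)$ by $1/n$. As soon as $\max V<0$ or $\min V<-n$, the attempt is *refuted* and stops.
>    - *Act.* Play $a_i\in\arg\max_aQ_V(s_i,a)$, add the current $\tilde\tau_{x_i}$ to $t$, and record the observation. If $t\ge2t_0$, the round *times out*: set $c:=c/2$ and go to step 1.
> 3. All attempts have been refuted. Set $\bar\lambda:=\lambda$ and $c:=5c/4$.

*Figure 1: MOSS-SMDP. Ties are broken in a fixed order.*

**Search for the gain.** The right budget depends on $H$ and $D$, so all budgets are tried, and a larger budget must meet a higher target. This resembles the span penalty of Bartlett and Tewari (2009). The credit rule changes the level rarely and keeps its average from falling much below the final ceiling. Let $\lambda_i$ and $\tilde\tau_i$ be the values used at step $i$.

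**Lemma 2.** On every trajectory there are $O(\log(en))$ rounds, all levels lie in $[-2,1]$, and the final ceiling satisfies $\sum_{i\le n}(\bar\lambda-\lambda_i)\tilde\tau_i\le3$.

The proof is in App. A. An attempt makes $O(Sn^2)$ decrements, so the running time is polynomial in $S$, $A$ and $n$.

## 4 Regret Analysis

We now state the upper and lower bounds, in the original units.

**Theorem 1.** There is a universal constant $C$ with the following property. Under Asm. 1, for any initial state, $n\ge SA$ and $\delta\in(0,1]$, let
$$\mathcal B(\delta)=CR_{\max}\left[\sqrt{\Big(H\tau_{\max}\log\frac e\delta+\sigma^2\log\frac{e\Lambda}\delta\Big)SAn}+(D+\tau_{\max}+\kappa)SA\log^7\frac{en\Lambda}\delta\right].$$
Then MOSS-SMDP satisfies $\overline\Delta(n)\le\mathcal B(\delta)$ with probability at least $1-\delta$, and $\mathbb E[\Delta(n)]\le\mathcal B(\delta)$. In particular, with $\delta=1$ its expected regret is at most $\mathcal B(1)$.

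*Proof.* The complete argument is in App. B. It has two main steps.

First, the bonuses are too small for optimism to hold at every pair. We treat the failures as a cost, solve the Poisson equation of this cost under an optimal policy, and subtract a concave function of the solution from $h$. The result remains below $V$, and the gain lost is only the stationary average of the failures. Zamir et al. (2026b) weight failures by occupancies in episodic MDPs, and Lee and Oh (2025) use a quadratic correction to absorb variances. We handle the dependence on the data by leaving one pair out, as in Agarwal et al. (2020).

Second, we must bound $(\widehat P-P)(V-h)$, which is the usual source of a term $S^2A$. During an attempt $V$ only decreases, so its whole history has a short description at every resolution. Two histories with the same description and small Bellman residuals are close in variance, by the total-variance argument of Azar et al. (2013). Chaining (Dudley, 1967) then gives a term linear in $SA$. The union bound over visit schedules adapts the profiles of Zhang et al. (2024).

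*The bound.* Compared with (1), the factor $D\sqrt S$ becomes $\sqrt{H\tau_{\max}}$, the leading term contains no $\log n$, and exponential moments are no longer needed. In the two cases of Lem. 1, the martingale Bernstein inequality transfers the high-probability bound to $\Delta(n)$. The extra cost is $O(R_{\max}(\sigma\sqrt{n\ell}+b\ell))$, with $b=b_r/R_{\max}+b_\tau$ or $b=T_{\max}$.

For an MDP with rewards in $[0,1]$, take $\sigma=\Lambda=1$ and $\kappa=0$. The theorem gives
$$\mathbb E[\Delta(T)]=O\Big(\sqrt{(H+1)SAT}+(D+1)SA\log^7(eT)\Big).$$
For $S\ge2$ this is $O(\sqrt{DSAT})$ once $T\ge DSA\log^{14}(eT)$. The worst-case regret is still linear at $T=DSA$, so only a polylogarithmic range of non-trivial horizons is left out. The bound of Zamir et al. (2026a) also covers weakly communicating MDPs, and its lower-order term can be smaller than ours when $D\gg H^2S^2$.

Unlike UCRL-SMDP, our algorithm takes $n$ as an input. For the expected regret, doubling removes this requirement and changes $\log^7$ to $\log^8$ (App. B.7).

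**Theorem 2.** Let $S,A\ge10$, $\sigma>0$, $\Lambda\ge1$, $D\ge20\tau_{\max}(1+\log_AS)$ and
$$n\tau_{\max}\ge(D+\Lambda\sigma^2/\tau_{\max})\,SA\log(e\Lambda).$$
For any algorithm there is an SMDP with $S$ states, $A$ actions, diameter at most $D$ and deterministic holding times in $[\tau_{\max}/\Lambda,\tau_{\max}]$, satisfying Asm. 1 with $\kappa=0$, on which
$$\mathbb E[\Delta(n)]=\Omega\Big(R_{\max}\sqrt{\big(D\tau_{\max}+\sigma^2\log(e\Lambda)\big)SAn}\Big).$$

*Proof.* See App. C. The first term follows by rescaling the lower bound of Jaksch et al. (2010). For the second, the agent chooses between many short noisy actions and a long safe one. Wrongly preferring the long action costs much more per decision than the opposite mistake, so the short actions can be abandoned only at high confidence.

*The bound.* Suppose that $n$ is as in Thm. 2 and that
$$n\,(D\tau_{\max}+\sigma^2)\ge(D+\kappa)^2SA\log^{14}(en\Lambda).$$
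Then the two theorems agree up to a universal constant. The hard instances have sub-Gaussian rewards. Hence, in the sub-exponential model of Fruit and Lazaric (2017) with $\sigma_r/R_{\max}=\sigma_\tau=\sigma$, the minimax expected regret in this range is
$$\Theta\Big(R_{\max}\sqrt{\big(D\tau_{\max}+\sigma^2\log(e\tau_{\max}/\tau_{\min})\big)SAn}\Big).$$

## 5 Regret in MDPs with Options

Let $M$ be an MDP with rewards in $[0,R_{\max}]$ and optimal gain $\rho^*(M)$. Let a set $\mathcal O$ of $O$ Markov options induce a communicating SMDP $M_{\mathcal O}$ with parameters $S_{\mathcal O}$, $D_{\mathcal O}$ and $H_{\mathcal O}$. Let $T_{\mathcal O}\ge\tau_{\max}$ be a known bound on the expected remaining duration of an option, from any state in which it can be running. Write $T_n=\sum_{i\le n}\tau_i$.

**Corollary 1.** The expected regret in $M$ of MOSS-SMDP after $n$ options is at most
$$O\Big(R_{\max}\Big[\sqrt{(H_{\mathcal O}+T_{\mathcal O})\tau_{\max}S_{\mathcal O}On}+(D_{\mathcal O}+T_{\mathcal O})S_{\mathcal O}O\log^7(en)\Big]\Big)+\mathbb E[T_n]\big(\rho^*(M)-\rho^*(M_{\mathcal O})\big).$$

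*Proof.* The duration of an option satisfies
$$\mathbb E\tau^2\le2\sum_{t\ge0}\mathbb E(\tau-t)_+\le2T_{\mathcal O}\sum_{t\ge0}\mathbb P(\tau>t)=2T_{\mathcal O}\,\mathbb E\tau,$$
and $0\le r\le R_{\max}\tau$. So Asm. 1 holds with $\sigma^2=2T_{\mathcal O}\tau_{\max}$, $\Lambda=1$ and $\kappa=2T_{\mathcal O}$. As Fruit and Lazaric (2017) observe, the regrets in $M$ and $M_{\mathcal O}$ differ by $T_n(\rho^*(M)-\rho^*(M_{\mathcal O}))$. Apply Thm. 1 with $\delta=1$. ∎

Suppose that the options preserve the optimal gain. The ratio of the leading term to the minimax rate $R_{\max}\sqrt{DSA\,\mathbb E[T_n]}$ for primitive actions is
$$\sqrt{\frac{(H_{\mathcal O}+T_{\mathcal O})S_{\mathcal O}O}{DSA}\cdot\frac{n\tau_{\max}}{\mathbb E[T_n]}}.$$
The analogous ratio of Fruit and Lazaric (2017) diverges with $n$ when options contain cycles, and they asked whether this reflects a real weakness of options. It does not, since the ratio above stays bounded.

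Their ratio also contains a factor $\sqrt{n/T_n}$, which favours long options. This advantage disappears at the minimax level. For integer $\tau_{\max}$, the first family of App. C becomes an MDP with options once intermediate states are inserted, so the factor $\sqrt{\tau_{\max}}$ is necessary.

## 6 Conclusions

We determined the minimax expected regret of communicating SMDPs up to a universal constant, with a lower-order term that is nearly linear in $DSA$. For MDPs, the rate is still known only up to logarithms when $T$ is within a polylogarithmic factor of $DSA$. We did not optimize the exponent of the logarithm. It would also be interesting to adapt to unknown noise parameters and to treat weakly communicating SMDPs.

## References

- A. Agarwal, S. Kakade, L. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.
- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
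- M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.
- P. Bartlett, A. Tewari. REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
- D. Bertsekas, J. Tsitsiklis. An analysis of stochastic shortest path problems. Math. Oper. Res., 1991.
- V. Boone, Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. NeurIPS, 2024.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.
- G. Drappo, A. M. Metelli, M. Restelli. An option-dependent analysis of regret minimization algorithms in finite-horizon semi-MDP. TMLR, 2023.
- R. Dudley. The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal., 1967.
- R. Fruit, A. Lazaric. Exploration–exploitation in MDPs with options. AISTATS, 2017. arXiv:1703.08667.
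- R. Fruit, M. Pirotta, A. Lazaric, E. Brunskill. Regret minimization in MDPs with options without prior knowledge. NeurIPS, 2017.
- X. Gao, X. Y. Zhou. Logarithmic regret bounds for continuous-time average-reward Markov decision processes. arXiv:2205.11168, 2022.
- T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- H. Lee, M. Oh. Minimax optimal reinforcement learning with quasi-optimism. ICLR, 2025.
- R. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. Artificial Intelligence, 1999.
- G. Zamir, M. Zurek, Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026a.
- G. Zamir, V. Boone, M. Zurek, Y. Chen. Closing the log gap: Minimax-optimal regret for episodic RL. arXiv:2610.40165, 2026b.
- Z. Zhang, X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. NeurIPS, 2019.
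- Z. Zhang, X. Ji, S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
- Z. Zhang, Y. Chen, J. Lee, S. Du. Settling the sample complexity of online reinforcement learning. COLT, 2024.
- M. Zurek, Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.

## A Noise Parameters and Search for the Gain (Lem. 1 and 2)

**Proof of Lemma 1.** A variable $X$ is $(\sigma,b)$-sub-exponential if $\mathbb Ee^{y(X-\mathbb EX)}\le e^{\sigma^2y^2/2}$ for $|y|<1/b$. Its variance is then at most $\sigma^2$, which gives $\sigma$ and $\Lambda$ in case 1. Moreover $\mathbb Ee^{\tau/c}\le e^{3/2}$, and $y^2e^{-y/2}\le16e^{-2}$ for $y\ge0$. Splitting according to whether $\tau\le t$ gives
$$\mathbb E\tau^2\le t\bar\tau_x+10c^2e^{-t/(2c)}.$$
Take $t=2c\log(c/\tau_{\min})$. In case 2, both $\mathbb E\tau^2$ and $\mathbb E(r/R_{\max})^2$ are at most $T_{\max}\bar\tau_x$. ∎

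**Proof of Lemma 2.** If $\rho\le0$ then $Q_0\ge0$, so the attempt makes no decrement. Thus no round with $\lambda\le-1$ reaches step 3, and $\bar\lambda\in[-1,1]$. Define
$$\Psi=2-\bar\lambda+\sum_i(\lambda_i-\bar\lambda)\tilde\tau_i\le3t,$$
where the sum is over past steps. We claim that $\Psi\ge c$ at the start of every round. This holds initially.

During a round the clock advances by at most $t_0+1\le2t_0$. So $\Psi$ decreases by at most $c/2$, which preserves the claim at a time-out. If the round reaches step 3, its own steps contribute zero under the new ceiling. The other terms increase by $t_0\cdot c/(4t_0)=c/4$, which again preserves the claim.

It follows that $c\le3t_0$, so $\lambda\ge-2$. There are at most $\log_2(n+1)$ time-outs. If step 3 is reached $j$ times, then $(5/4)^j\le3(n+1)^2$. Finally $\Psi\ge0$ after step $n$, which gives the last assertion. ∎

## B Analysis of MOSS-SMDP (Proof of Theorem 1)

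### B.1 Notation and Basic Inequalities

The letter $C$ denotes universal constants that may change between occurrences. Let
$$G=20(D+1+\kappa),\qquad Y=3G,\qquad v_x=\mathbb V_x(h).$$
If $N<100GL^4$, the theorem follows from $\overline\Delta(n)\le n$. We therefore assume $N\ge100GL^4$. Let $B_*$ be the least power of two that is at least $\max\{16YL^4,\sqrt{\ell HN}\}$. Then
$$B_*\le N,\qquad \ell H/B_*\le B_*/N,\qquad SAB_*\le2\sqrt{\ell HSAn}+96GSAL^4.\tag{2}$$

We draw in advance, independently for each pair, a *table* of $n$ i.i.d. observations, which the agent reads in order. All estimates are then defined for every $m\in\mathcal M$. Let $m_i$ be the sample size of $x_i$ at step $i$. A pair is played at most $2L$ times with $m=0$ and at most $m$ times with each $m\in\mathcal M$. Hence, for $q\ge0$,
$$\sum_{i:m_i>0}q(x_i,m_i)\le\sum_x\sum_{m\in\mathcal M}m\,q(x,m).\tag{3}$$

For every $f$ and $x=(s,a)$,
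$$\mathbb V_x(f)\le P_x(f-f(s))^2=2f(s)\nabla_xf-\nabla_x(f^2).\tag{4}$$
Since $\nabla_x(H-h)\le\bar\tau_x$, this gives
$$v_x\le2H\bar\tau_x-\nabla_x\big((H-h)^2\big).\tag{5}$$

The functions $\phi_B$ and $\bar\phi_B$ are non-decreasing in $v$ and $B$, and subadditive in $v$. For $\alpha>0$, the inequality $\phi_B(v,m)>\alpha v$ requires $vm<\ell^{2/3}B^{1/3}\alpha^{-5/3}$. Summing the geometric sequence $m\phi_B=(\ell vm)^{2/5}B^{1/5}$ gives
$$\sum_{m\in\mathcal M}m\big(\phi_B(v,m)-\alpha v\big)_+\le5(\ell/\alpha)^{2/3}B^{1/3}.\tag{6}$$

We call $f$ *regular* if, with $F=\mathrm{sp}(f)$, for all $x$ and all $m\in\mathcal M$,
$$|(\widehat P_x-P_x)f|\le\sqrt{2\mathbb V_x(f)\omega}+F\omega,\quad \mathbb V_x(f)\le2\widehat{\mathbb V}_x(f)+10F^2\omega,\quad \widehat{\mathbb V}_x(f)\le\tfrac32\mathbb V_x(f)+2F^2\omega.\tag{7}$$
For fixed $f$, $x$ and $m$, (7) fails with probability at most $4e^{-L}$. Indeed, the first part is Bernstein's inequality, and it implies $((\widehat P_x-P_x)f)^2\le3F^2\omega$. Bernstein's inequality also gives $|\widehat P_x(f-P_xf)^2-\mathbb V_x(f)|\le\mathbb V_x(f)/2+2F^2\omega$. The other two parts follow.

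Finally, $e^y\le1+y+y^2$ for $|y|\le1$. So martingale differences with $|Z_i|\le1/a$ satisfy, with probability at least $1-e^{-y}$,
$$\sum_iZ_i\le a\sum_i\mathbb E[Z_i^2\mid\text{past}]+y/a.\tag{8}$$

### B.2 Measuring the Failures of the Confidence Bounds

Chebyshev's inequality in each group, and a union bound over sets of groups, show that for observations of variance $w$,
$$\mathbb P\big(|\mathrm{med}_k-\text{mean}|>y\big)\le\big(8kw/(my^2)\big)^{k/2}.\tag{9}$$
Let $\mathcal E_1$ be the event that $|\mathrm{med}_L(\tau)-\bar\tau_x|\le8\sqrt{\kappa\bar\tau_x\omega}$ for all $x$ and $m$. By (9), it fails with probability at most $n^2e^{-L}$.

**Lemma 3.** There are variables $\xi_x\ge0$, each a function of the table of $x$, with $\mathbb E\xi_x\le C\delta\bar\tau_x\sigma/\sqrt N$, such that the following holds on $\mathcal E_1$. For all $x$ and $m\in\mathcal M$,
$$\tilde\tau_x\le3\bar\tau_x,\qquad(\bar r_x-\tilde r_x)_++(\tilde\tau_x-\bar\tau_x)_+\le\min\{\xi_x,3\bar\tau_x\}.$$
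Moreover,
$$\sum_{i:m_i>0}\big(|\tilde r_{x_i}-\bar r_{x_i}|+|\tilde\tau_{x_i}-\bar\tau_{x_i}|\big)\le C\sigma\sqrt{SAn\log(e\Lambda/\delta)}+CGSAL^2+N\sum_x\xi_x .$$

*Proof.* Let
$$\varepsilon_x(m)=\big(|\mathrm{med}_{k_m}(r)-\bar r_x|-\beta_m\big)_++\big(|\mathrm{med}_{k_m}(\tau)-\bar\tau_x|-\beta_m\big)_+ .$$
For $y\ge\beta_m$, $k=k_m$ and $w\le\sigma^2$, the right side of (9) is at most $(w/\sigma^2)e^{-k_m}(\beta_m/y)^2$. We integrate in $y$ and use $w/\sigma^2\le\Lambda\bar\tau_x$ and $\sqrt ke^{-k}\le e^{-k/2}$. This gives
$$\mathbb E\varepsilon_x(m)\le16\,\delta\bar\tau_x\sigma m^{-1/2}\min\{m/N,N/m\}^2 .$$
Hence $\xi_x=\sum_m(1+m/N)\varepsilon_x(m)$ has the stated expectation.

Since $8\sqrt{\kappa\bar\tau_x\omega}\le\bar\tau_x/2+32\kappa\omega$, on $\mathcal E_1$ the second entry in the definition of $\tilde\tau_x$ lies in $[\bar\tau_x-128\kappa\omega,\,3\bar\tau_x]$. Together with $\bar r_x\le\bar\tau_x$, this proves the first display. It also gives
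$$|\tilde r_x-\bar r_x|+|\tilde\tau_x-\bar\tau_x|\le4\beta_m+\varepsilon_x(m)+128\kappa\omega .$$
For $m\ge N$ we have $\beta_m\le C\sigma\sqrt{\log(e\Lambda/\delta)/N}$, while $\sum_{m<N}m\beta_m\le C\sigma\sqrt{N\log(e\Lambda/\delta)}$. The second display follows from (3). ∎

**Lemma 4.** There are variables $X_x\in\{0,\dots,L\}$, each a function of the table of $x$, with $\mathbb EX_x^3\le C\delta$, such that the following holds whenever $h$ is regular. For all $m\in\mathcal M$,
$$|(\widehat P_x-P_x)h|\le2\phi_{B_*}(v_x,m)+2\ell v_x/B_*+H\omega+\zeta_x(m),$$
where $0\le\zeta_x(m)\le2X_x^3\ell v_x/B_*$ and $\sum_mm\zeta_x(m)\le7X_xB_*$.

*Proof.* If $v_x=0$, take $X_x=0$ and $\zeta_x=0$. Otherwise let $z_m=\ell v_xm/B_*^2$ and $y_m=\ell\max\{z_m^{-1/5},z_m\}$. Then
$$\sqrt{v_xy_m/m}=\max\{\phi_{B_*}(v_x,m),\ \ell v_x/B_*\}.$$
The $z_m$ form a geometric sequence of ratio 2 and $\ell\ge1$, so $\sum_me^{-y_m}\le C\delta$.

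Let $X_x$ be the least $j\in\{0,\dots,L-1\}$ such that
$$|(\widehat P_x-P_x)h|\le\sqrt{2v_x(y_m+j)/m}+H\omega\quad\text{for all }m\in\mathcal M,$$
and let $X_x=L$ if there is none. Bernstein's inequality at level $\min\{y_m+j,L\}$ gives $\mathbb P(X_x>j)\le C\delta e^{-j}+2ne^{-L}$. Hence $\mathbb EX_x^3\le C\delta$.

If $h$ is regular, the last display holds with $j=X_x$, also when $X_x=L$. We can therefore take $\zeta_x(m)=2\sqrt{v_xX_x/m}\,\mathbf 1\{y_m<X_x\}$. When $y_m<X_x$ we have $X_x^{-5}<z_m<X_x$. The lower bound on $z_m$ gives the pointwise estimate. The upper bound and $m\zeta_x(m)\le2B_*\sqrt{z_mX_x}$ give the estimate on the sum. ∎

### B.3 Approximate Optimism

Let $\theta(y)=y-y^2/(2Y)$ on $[0,Y]$ and $\theta(y)=Y/2$ on $[Y,\infty]$. Let $x=(s,a)$, and let $g\ge0$ be finite on the support of $P_x$, with $g(s)\le Y/2$. Then
$$\nabla_x(\theta\circ g)\ge\theta'(g(s))\nabla_xg+\frac{\mathbb V_x(\theta\circ g)}{2Y},\qquad\theta'(g(s))\in[\tfrac12,1].\tag{10}$$
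To see this, put $y_0=g(s)$ and $\bar y=\min\{y,Y\}$, so that
$$\theta(y)=\theta(y_0)+\theta'(y_0)(\bar y-y_0)-(\bar y-y_0)^2/(2Y).$$
Then use $\bar y\le y$ and $|\theta(y)-\theta(y_0)|\le|\bar y-y_0|$.

**The corrected bias.** Fix a deterministic policy $\pi^*$ with zero gaps, a recurrent class $\mathcal R$ of its Markov chain, and the stationary law $\mu$ on $\mathcal R$. For $s\in\mathcal R$ write $x=(s,\pi^*(s))$. Let $\xi'_x$ be $\min\{\xi_x,3\bar\tau_x\}$ rounded up to a multiple of $\bar\tau_x/n$, and define
$$f_s=\xi'_x+2(1+X_x^3)\frac{\ell v_x}{B_*},\qquad\gamma=\frac{2\sum_s\mu_sf_s}{\sum_s\mu_s\bar\tau_x}.$$
By (5), $\sum_s\mu_sv_x\le2H\sum_s\mu_s\bar\tau_x$. Separating the terms that contain $\xi_x$ or $X_x$ and using (2), we get
$$\gamma\le10B_*/N+\gamma',\qquad\gamma'\ge0,\qquad\mathbb E\gamma'\le C\delta\big(\sigma/\sqrt N+B_*/N\big).\tag{11}$$

The function $2f_s-\gamma\bar\tau_x$ has mean zero under $\mu$. So the Poisson equation $\nabla_xg=2f_s-\gamma\bar\tau_x$ has a unique solution on $\mathcal R$ with $\min g=0$. Set $g=\infty$ outside $\mathcal R$, and
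$$\psi=\theta\circ g,\qquad u=h-\psi-\max(h-\psi).$$
Then $\max u=0$ and $u\ge-Y$. Since $\psi$ vanishes somewhere, we also have $u\le H-\psi$.

Let $\psi_{s'}=\theta\circ(12d_{s'})$. Let $\mathcal E_2$ be the event that $h$, $\psi$, $u$, all $\psi_{s'}$, and all $\max\{u,-j/n\}$ with $j\in\{0,\dots,n^2\}$ are regular. These functions depend on the data only through $(f_s)$. Fix a pair $x$ and condition on the tables of all other pairs. Each function then has at most $(3n+1)(L+1)$ possible values, and this list is independent of the table of $x$. A union bound in (7) shows that $\mathcal E_2$ fails with probability at most $64n^6e^{-L}$.

**Lemma 5.** On $\mathcal E_1\cap\mathcal E_2$, whenever $\max V=0$ we have $\|V\|+1/n+H\le G$. In particular, the condition $\min V<-n$ is never met.

*Proof.* If $V(s')=0$, then $V(s')$ has been zero throughout the attempt. We show by induction on the decrements that
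$$V\ge-\psi_{s'}-0.3G-1/n .$$
This suffices, because $\psi_{s'}\le12D\le0.6G$ and $H\le G/20$.

Consider a first decrement that would violate this bound. It is at some $s\ne s'$, and $\|V\|>0.3G$ just before it. Let $x=(s,a)$ satisfy $\nabla_xd_{s'}=\bar\tau_x$. Its sample size is positive, since otherwise no decrement is possible. By (10) and (7),
$$\nabla_x\psi_{s'}\ge6\bar\tau_x+\frac{\mathbb V_x(\psi_{s'})}{2Y},\qquad(\widehat P_x-P_x)\psi_{s'}\le\frac{\mathbb V_x(\psi_{s'})}{2Y}+\frac32Y\omega .$$
Also $\rho\tilde\tau_x\le6\bar\tau_x$, because $\rho\le2$, and $b_x(V)\ge15\|V\|\omega\ge\frac32Y\omega$. Hence $Q_V(x)\ge-\psi_{s'}(s)-0.3G-1/n$. A decrement never takes $V(s)$ below $Q_V(x)$, which is a contradiction. ∎

**Lemma 6.** On $\mathcal E_1\cap\mathcal E_2$, no attempt with $B=B_*$ and $\rho\le\rho^*-\gamma$ is refuted. Consequently,
$$\sum_{i\le n}(\rho^*-\lambda_i)\tilde\tau_i\le3+n\gamma+SAB_*.\tag{12}$$

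*Proof.* If $\rho\le0$ there is no decrement, so let $\rho\in(0,1]$. It suffices to show that $V\ge u$ throughout the attempt.

Consider a first decrement that would violate this, at a state $s$. Just before it, $\max V=0$. By Lem. 5, $H-\psi(s)\ge u(s)>H-G$. So $\psi(s)<G<\theta(Y/2)$, which forces $s\in\mathcal R$ and $g(s)\le Y/2$.

Let $x=(s,\pi^*(s))$, whose sample size $m$ is positive. We drop the index $x$ and write $\eta=2(1+X^3)\ell v/B_*$. By (10), $\nabla\psi\ge f_s-\gamma\bar\tau+\mathbb V(\psi)/(2Y)$. Since $\nabla h=\bar r-\rho^*\bar\tau$, Lem. 3 gives
$$u(s)\le\tilde r-\rho\tilde\tau+Pu-\eta-\mathbb V(\psi)/(2Y).$$
We obtain the contradiction $Q_V(x)\ge u(s)$ once we prove
$$Pu\le\widehat PV+b(V)+\eta+\mathbb V(\psi)/(2Y).\tag{13}$$
Write $\hat v=\widehat{\mathbb V}(V)$ and $\phi=\phi_{B_*}(\cdot,m)$.

*Case 1: $\sqrt{\hat v\omega}\le\phi(\hat v)$.* This is the usual comparison for Bernstein bonuses (cf. Zhang et al., 2021). Let $F=\|V\|$, $u'=\max\{u,-F\}$ and $U=V-u'\in[0,F]$. The function $u'$ is regular, and $\widehat{\mathbb V}(U)\le F\widehat PU$. Therefore
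$$\begin{aligned}Pu\le Pu'&\le\widehat Pu'+2\sqrt{\widehat{\mathbb V}(u')\omega}+6F\omega\\&\le\widehat Pu'+2\sqrt{\hat v\omega}+2\sqrt{F\omega\widehat PU}+6F\omega\le\widehat PV+2\sqrt{\hat v\omega}+7F\omega .\end{aligned}$$
This implies (13).

*Case 2: $\phi(\hat v)<\sqrt{\hat v\omega}$.* Put $z=\ell\hat vm/B_*^2$. The condition reads $z^{2/5}<\sqrt{zL/\ell}$, so $z>L^{-5}$ and
$$\phi(\hat v)=(B_*/m)z^{2/5}\ge b_0:=B_*/(L^2m).$$
Let $U=V-u\in[0,Y]$. We have $v\le2\mathbb V(u)+2\mathbb V(\psi)$ and $\widehat{\mathbb V}(u)\le2\hat v+2Y\widehat PU$. So (7) gives
$$v\le8\hat v+v',\qquad v'=8Y\widehat PU+2\mathbb V(\psi)+20Y^2\omega .$$
By the choice of $B_*$,
$$\phi(v')=(\ell L^3v'/B_*)^{2/5}b_0^{3/5}\le v'/(16Y)+b_0 .$$
Lem. 4, subadditivity and $\phi(8\hat v)\le3\phi(\hat v)$ now yield
$$|(\widehat P-P)h|\le6\phi(\hat v)+2b_0+\widehat PU+\mathbb V(\psi)/(4Y)+(\tfrac52Y+H)\omega+\eta .$$
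By (7), $|(\widehat P-P)\psi|\le\mathbb V(\psi)/(4Y)+\frac52Y\omega$. We add these two bounds and use $6Y\omega\le b_0\le\phi(\hat v)$. This gives (13) with $9\phi(\hat v)\le b(V)$ in place of $b(V)$.

Every round that reaches step 3 therefore has $\lambda+B_*/N>\rho^*-\gamma$. So the final ceiling is at least $\rho^*-\gamma-B_*/N$, and (12) follows from Lem. 2. ∎

### B.4 Uniform Deviations for Monotone Value Functions

A *flow* is a non-negative vector $\nu$, indexed by pairs, with $|\sum_x\nu(x)\nabla_xf|\le\mathrm{sp}(f)$ for all $f$.

A *schedule* consists of a length $K\le n$ and, for each pair $x$, a lexicographically non-decreasing sequence $(m_k(x),\mathrm{cap}_k(x))_{k\le K}$. Here $m_k(x)\in\mathcal M\cup\{0\}$, and $\mathrm{cap}_k(x)$ is a power of two in $[1,2n^2]$. The entries range over an ordered set of size at most $L^2$. So there are at most $n(n+1)^{SAL^2}\le e^{SAL^3}$ schedules.

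Given a schedule, let $\mathcal F$ be the set of sequences of flows $\nu=(\nu_k)_{k\le K}$ such that
$$\sum_{k'\le k:\ m_{k'}(x)=m_k(x)}\nu_{k'}(x)\le\mathrm{cap}_k(x)\quad\text{for all }k,x.\tag{14}$$
Write $\langle\nu,q\rangle=\sum_{k,x}\nu_k(x)q_k(x)$. For a sequence of functions $U=(U_k)_{k\le K}$, define the seminorm
$$[U]=\sup_{\nu\in\mathcal F}\langle\nu,|\nabla U|\rangle .$$
If $\|U_k\|\le F$ for all $k$, then (4) gives, for $\nu\in\mathcal F$,
$$\langle\nu,\mathbb V(U)\rangle\le\langle\nu,P(U-U(s))^2\rangle\le2F[U]+KF^2.\tag{15}$$

A *chain* is a sequence of functions with $G\ge W_1\ge\dots\ge W_K\ge0$. Its *misfit* is
$$\mathrm{mis}_k(x)=|(\widehat P_x-P_x)W_k|+\widehat{\mathbb V}_x(W_k)/(100G),$$
computed with sample size $m_k(x)$. The misfit is zero when $m_k(x)=0$.

**Lemma 7.** There is an event $\mathcal E_3$, failing with probability at most $Le^{-L}$, on which every schedule, every chain $W$ and every $\nu\in\mathcal F$ satisfy
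$$\langle\nu,\mathrm{mis}\rangle\le0.04\big([W]+KG\big)+CGSAL^4\max_x\sum_{k:m_k(x)>0}\frac{\nu_k(x)}{m_k(x)} .$$

*Proof.* Let $\varepsilon=1/100$, $J=\lceil\log_2n\rceil<L$ and $w_j=2^{-j}G$.

**Step 1: Nets.** Fix a schedule. For $0\le j\le J$, group the chains into *cells* according to the integers $\lfloor W_k(s)/w_j\rfloor$. For each state these form a non-increasing sequence in $\{0,\dots,2^j\}$. So there are at most $(n+1)^{S2^j}\le e^{SL2^j}$ cells at level $j$, and the partitions are nested.

In each cell, choose a representative whose seminorm is within $G$ of the infimum over that cell. This choice does not depend on the data. Let $W^j$ be the representative of $W$ at level $j$. Put $U^0=W^0$ and $U^j=W^j-W^{j-1}$. Then $U^j$ is determined by the level-$j$ cell of $W$, and
$$\|U^j_k\|\le2w_j,\qquad[U^j]\le2[W]+2G,\qquad\|W_k-W^J_k\|\le G/n .$$
By (15),
$$\langle\nu,\mathbb V(U^j)\rangle\le12w_j\big([W]+KG\big).\tag{16}$$

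**Step 2: Concentration jointly over the pairs.** Let $a_j=\varepsilon/(12Lw_j)$ and
$$Z^j_x=\max_{k\le K,\ m\in\mathcal M}\Big(a_jm\,|(\widehat P_x-P_x)U^j_k|-a_j^2m\,\mathbb V_x(U^j_k)\Big)_+ .$$
For a fixed cell these variables are independent across $x$. Since $4a_jw_j\le1$, the inequality $e^y\le1+y+y^2$ gives $\mathbb Ee^{Z^j_x}\le1+2n^2\le e^L$. We apply Markov's inequality to $\exp\sum_xZ^j_x$ and take a union bound over schedules, levels and cells. Outside an event of probability $Le^{-L}$, in all cases,
$$\sum_xZ^j_x\le3SAL^3+SL2^j .$$

**Step 3: Summing the levels.** For all $k$, $x$ and $m\in\mathcal M$,
$$|(\widehat P_x-P_x)W_k|\le\sum_ja_j\mathbb V_x(U^j_k)+\frac{y_x}m,\qquad y_x=2G+\sum_j\frac{Z^j_x}{a_j}.$$
By (16), the first term has $\nu$-weighted sum at most $\varepsilon([W]+KG)$. By Step 2,
$$\sum_xy_x\le2GSA+CL\sum_j2^{-j}G\,(SAL^3+SL2^j)\le CGSAL^4 .$$

**Step 4: Empirical variances.** We have
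$$\widehat{\mathbb V}_x(W_k)/G\le\mathbb V_x(W_k)/G+|(\widehat P_x-P_x)(W_k^2/G)|+2|(\widehat P_x-P_x)W_k| .$$
By (15), the first term has weighted sum at most $2[W]+KG$. The sequence $W^2/G$ is also a chain, and (4) and (15) give $[W^2/G]\le4[W]+KG$. So Step 3 bounds the other two terms. In $\langle\nu,\mathrm{mis}\rangle$, the total coefficient of $[W]+KG$ is at most $\varepsilon(3+6\varepsilon)\le0.04$. ∎

### B.5 Splitting into Blocks

Let $\alpha_B=\ell B/(240B_*^2)$, and define
$$\chi(x,m)=\max_{B\ge B_*}\big(\bar\phi_B(v_x,m)-\alpha_Bv_x\big)_+ ,$$
where $B$ ranges over the budgets of the algorithm. By (6),
$$\sum_mm\chi(x,m)\le C\sum_{B\ge B_*}B_*^{4/3}B^{-1/3}\le CB_*.\tag{17}$$
Set $\mathrm{err}(x,0)=G$ and, for $m\in\mathcal M$,
$$\mathrm{err}(x,m)=|\tilde r_x-\bar r_x|+|\tilde\tau_x-\bar\tau_x|+|(\widehat P_x-P_x)h|+\ell v_x/B_*+\chi(x,m)+G\omega .$$
Then $\mathrm{err}\le2G$. For every budget, including those below $B_*$, we have $\bar\phi_B(v_x,m)\le\mathrm{err}(x,m)+\alpha_Bv_x$.

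The *cost* of step $i$ is
$$\Gamma_{x_i}+|\lambda_i-\rho^*|\tilde\tau_i+\mathrm{err}(x_i,m_i)\le3G .$$
Let $\mathcal K$ be the total cost of the $n$ steps. Let $G'\ge3G$ be a constant multiple of $G$, to be fixed in App. B.7. For the analysis only, we end a *block* after a step if a sample size changes, the round times out, the cost accumulated in the block reaches $G'$, or $i=n$. There are at most $3SAL+\mathcal K/G'$ blocks, each of cost at most $2G'$. Within a block the attempt, the estimates, $V$ and the policy are constant.

Let $\bar\nu_k(x)$ be the conditional expectation, given the history at the start of block $k$, of the number of visits to $x$ in that block. By optional stopping, $\bar\nu_k$ is a flow.

Consider a non-negative quantity $q_k(x)$ that is determined at the start of block $k$. Let $\Sigma[q]$ be its sum along the trajectory, and let $\overline\Sigma[q]=\sum_{k,x}\bar\nu_k(x)q_k(x)$, summed over all blocks. Suppose that its sum along any one block is at most $F$. For $y\in[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. The two resulting supermartingales show that, with probability at least $1-2e^{-L}$,
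$$\Sigma[q]\le2\overline\Sigma[q]+2FL,\qquad\overline\Sigma[q]\le2\Sigma[q]+2FL.\tag{18}$$

Let $\mathcal E_4$ be the event that (18) holds in the following cases:

- for $\Gamma$, $(\lambda-\rho^*)_+\tilde\tau$, $(\lambda-\rho^*)_-\tilde\tau$ and $\mathrm{err}$, with $F=2G'$;
- for each pair $x'$, for $\mathbf 1\{x=x',m>0\}/m$, with $F=1$.

By (3), on $\mathcal E_4$ every pair satisfies
$$\sum_{k:m_k(x)>0}\bar\nu_k(x)/m_k(x)\le4L.\tag{19}$$

### B.6 Regret of a Single Attempt

Fix an attempt with level $\lambda$ and budget $B$ that takes at least one step, and number its blocks $1,\dots,K$. Summing over these blocks only, define
$$\mathsf R=\langle\bar\nu,\Gamma\rangle,\qquad\mathsf U=(\lambda-\rho^*)\langle\bar\nu,\tilde\tau\rangle,\qquad\mathsf P=\frac BN\langle\bar\nu,\tilde\tau\rangle,\qquad\mathsf E=\langle\bar\nu,\mathrm{err}\rangle+KG+GSAL^5 .$$

**Lemma 8.** On $\mathcal E_1\cap\dots\cap\mathcal E_4$ we have $\mathsf R+\mathsf U_+\le3\mathsf U_-+C\mathsf E$, where $C$ does not depend on $G'$.

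*Proof.* Let $V_k$ be the value function in block $k$. By Lem. 5, $W_k=V_k-h+G$ is a chain.

Take the schedule given by the actual sample sizes, with $\mathrm{cap}_k(x)$ the least power of two that is at least $1$ and at least the left side of (14) for $\bar\nu$. That sum is at most $n^2$, so this is a valid schedule, and $\bar\nu\in\mathcal F$. For $\nu\in\mathcal F$, each partial sum in (14) is at most one plus twice the same sum for $\bar\nu$. Let $\mathsf M=\sup_{\nu\in\mathcal F}\langle\nu,\mathrm{mis}\rangle$, which is finite. Lem. 7 and (19) give
$$\mathsf M\le0.04[W]+C\mathsf E.\tag{20}$$

**Step 1: Played pairs.** We claim that every pair $x=(s,a)$ of the policy of block $k$ satisfies
$$\Gamma_x+\nabla_xW_k+(\rho-\rho^*)\tilde\tau_x\le C\,\mathrm{err}+30\alpha_Bv_x+\mathrm{mis}_k(x).\tag{21}$$
If $m=0$, the left side is at most $2G=2\,\mathrm{err}$. Otherwise, planning has stopped, so $V_k(s)\le Q_{V_k}(x)+1/n$. Since $\nabla_xV_k=\nabla_xW_k+\Gamma_x+\bar r_x-\rho^*\bar\tau_x$, the left side of (21) is at most
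$$\mathrm{err}+|(\widehat P_x-P_x)W_k|+b_x(V_k).$$
By (7), $\widehat{\mathbb V}_x(V_k)\le3v_x+4H^2\omega+2\widehat{\mathbb V}_x(W_k)$. Therefore
$$b_x(V_k)\le30\bar\phi_B(v_x,m)+15\sqrt{2\widehat{\mathbb V}_x(W_k)\omega}+CG\omega\le C\,\mathrm{err}+30\alpha_Bv_x+\frac{\widehat{\mathbb V}_x(W_k)}{100G},$$
which proves (21).

By (5), (2) and $\bar\tau\le\tilde\tau+\mathrm{err}$,
$$30\alpha_B\langle\bar\nu,v\rangle\le\frac B{4N}\langle\bar\nu,\bar\tau\rangle+KH\le\mathsf P/4+\mathsf E .$$
Also $|\langle\bar\nu,\nabla W\rangle|\le KG$, because the $\bar\nu_k$ are flows. Summing (21) against $\bar\nu$ gives
$$\mathsf R+\mathsf U+\tfrac34\mathsf P\le\mathsf M+C\mathsf E.\tag{22}$$
Using (21) instead as a bound on $(\nabla_xW_k)_+$ gives
$$\langle\bar\nu,(\nabla W)_-\rangle\le\langle\bar\nu,(\nabla W)_+\rangle+KG\le|\mathsf U|+\tfrac54\mathsf P+\mathsf M+C\mathsf E.\tag{23}$$

**Step 2: All flows in $\mathcal F$.** Fix any pair $x=(s,a)$ and a maximal interval $I$ of blocks on which its sample size $m$ is constant. Let $I_0$ be the initial part of $I$ on which $V_k(s)$ keeps its first value. On $I_0$ the quantity $(\nabla_xW_k)_-$ is non-increasing in $k$, because $P_xW_k$ is.

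For $k\in I\setminus I_0$, the last decrement at $s$ before block $k$ took place while $x$ had sample size $m$. In particular $m>0$. The bonus is non-negative, and the other values have only decreased since that decrement. Hence $V_k(s)\ge\tilde r_x-\rho\tilde\tau_x+\widehat P_xV_k$, and so
$$(\nabla_xW_k)_-\le q+\mathrm{mis}_k(x),\qquad q=\Gamma_x+|\rho-\rho^*|\tilde\tau_x+\mathrm{err}(x,m).$$

On all of $I$ we thus have $(\nabla_xW_k)_-\le p_k+\mathrm{mis}_k(x)$, where
$$p_k=q+(\nabla_xW_k)_-\mathbf 1\{k\in I_0\}$$
is non-negative, non-increasing and at most $CG$. For $\nu\in\mathcal F$, summation by parts and the bound on partial sums give
$$\sum_{k\in I}\nu_k(x)p_k\le CG+2\sum_{k\in I}\bar\nu_k(x)p_k .$$
Write $\Xi=\mathsf R+|\mathsf U|+\mathsf P$. We sum over the at most $SAL$ choices of $(x,I)$ and use (23):
$$\langle\nu,(\nabla W)_-\rangle\le\mathsf M+2\Xi+2\langle\bar\nu,(\nabla W)_-\rangle+C\mathsf E\le3\mathsf M+\tfrac92\Xi+C\mathsf E .$$
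Since $\nu$ consists of flows, $\langle\nu,|\nabla W|\rangle\le2\langle\nu,(\nabla W)_-\rangle+KG$. Therefore
$$[W]\le6\mathsf M+9\Xi+C\mathsf E .$$

**Step 3: Conclusion.** Substituting in (20) gives $0.76\,\mathsf M\le0.36\,\Xi+C\mathsf E$, so $\mathsf M\le\Xi/2+C\mathsf E$. Then (22) gives $\mathsf R+2\mathsf U-|\mathsf U|\le C\mathsf E$, which is the claim. ∎

### B.7 Computing the Final Bound

We first bound the total variance. Suppose $H>0$ and sum (5) along the trajectory. The martingale increments of $(H-h)^2$ are bounded by $H^2$, with conditional variances at most $4H^2v_{x_i}$. By (8) with $a=1/(8H^2)$, outside an event of probability $e^{-L}$,
$$\sum_iv_{x_i}\le4Hn+18H^2L\le5Hn,\qquad\text{hence}\qquad\frac\ell{B_*}\sum_iv_{x_i}\le5SAB_*.\tag{24}$$
This is trivial if $H=0$. Let $\mathcal E$ be the intersection of (24) with $\mathcal E_1,\dots,\mathcal E_4$. It fails with probability at most $n^7e^{-L}\le\delta/(4n)$. We now work on $\mathcal E$.

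Let
$$\mathcal D=\sigma\sqrt{SAn\log(e\Lambda/\delta)}+SAB_*+GSAL^7,\qquad\Upsilon=n\gamma'+\sum_x(N\xi_x+B_*X_x).$$
Lem. 3, Lem. 4 and (11) give $\mathbb E\Upsilon\le C\delta\mathcal D$. The same two lemmas, together with (3), (17), (24) and (6) for $\alpha=\ell/B_*$, give
$$\Sigma[\mathrm{err}]\le C(\mathcal D+\Upsilon).$$

By Lem. 2 there are at most $CL^2$ attempts. By (18) and the bound on the number of blocks, the sum of $\mathsf E$ over all attempts is at most $C\mathcal T$, where
$$\mathcal T=\mathcal D+\Upsilon+G'L+G\mathcal K/G' .$$
We bound the remaining parts of the cost in turn, using (18) to pass between $\Sigma$ and $\overline\Sigma$.

1. For attempts with $\mathsf U\ge0$, Lem. 8 gives $\mathsf U_+\le C\mathsf E$. So $\Sigma[(\lambda-\rho^*)_+\tilde\tau]\le C\mathcal T$.
2. By (12) and (11), it follows that $\Sigma[(\lambda-\rho^*)_-\tilde\tau]\le C\mathcal T$.
3. Summing Lem. 8 over all attempts then gives $\Sigma[\Gamma]\le C\mathcal T$.

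Thus $\mathcal K\le C_0\mathcal T$ for a universal $C_0\ge2$ that does not depend on $G'$. Choosing $G'=2C_0G$ and rearranging, we obtain
$$\sum_{i\le n}\Gamma_{x_i}\le\mathcal K\le C(\mathcal D+\Upsilon)\quad\text{on }\mathcal E.\tag{25}$$

By the definition of the gaps,
$$\overline\Delta(n)\le\sum_i\Gamma_{x_i}+H+\sum_i\big(P_{x_i}h-h(s_{i+1})\big).$$
The last sum has mean zero, and $\sum_i\Gamma_{x_i}\le n(H+1)$ always. Hence $\mathbb E[\Delta(n)]\le C\mathcal D$.

For the high-probability bound, apply (8) with $a=\ell/B_*$ and $y=\ell$. Outside an event of probability $\delta/e$, the last sum is at most $6SAB_*$ on $\mathcal E$. By Markov's inequality, $\Upsilon\le C\mathcal D$ outside an event of probability $\delta/4$. So $\overline\Delta(n)\le C\mathcal D$ with probability at least $1-\delta$. Inserting (2) and restoring the units proves Theorem 1. ∎

*Unknown horizon.* The gaps are non-negative, so the bound on the expectation also holds after any $n'\le n$ steps. We can therefore restart the algorithm with horizons $SA,2SA,4SA,\dots$. The leading terms sum geometrically, and the lower-order term gains one logarithm.

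## C The Lower Bound (Theorem 2)

It suffices to obtain each of the two terms on a separate family.

**The diameter term.** Jaksch et al. (2010, Thm. 5) prove the following. For any algorithm and any integers $S,A\ge10$, $D'\ge20\log_AS$ and $n\ge D'SA$, there is an MDP with $S$ states, $A$ actions and diameter at most $D'$ on which the expected regret is at least $0.015\sqrt{D'SAn}$. The rewards of their MDP are deterministic and lie in $\{0,1\}$. With unit holding times it satisfies Asm. 1, and we take $D'=\lfloor D\rfloor$. In the original units this gives $\Omega(R_{\max}\sqrt{D\tau_{\max}SAn})$.

**The noise term.** The states are the integers modulo $S$. Let $b=\lceil A/2\rceil$ and $t=\Lambda^{-1/2}$. Each state $s$ has three kinds of actions:

- $b$ *moves*, leading to $bs+j$ for $0\le j<b$, with holding time $1$ and reward $0$;
- one *long loop*, which stays in $s$, with holding time $1$ and reward $1/2$;
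- $A-b-1$ *short loops*, which stay in $s$, with holding time $t$ and reward in $\{t/2-\sigma,\ t/2+\sigma\}$.

The diameter is at most $\lceil\log_bS\rceil\le1+2\log_AS\le D$. The number $K$ of short loops lies in $[SA/4,SA]$. Let
$$\epsilon=\frac\sigma4\sqrt{\frac{K\log(e\Lambda)}n}.$$
The condition on $n$ gives $\epsilon\le\min\{\sigma,t\}/4$.

In the SMDP $M_0$, every short loop has mean reward $t/2-\epsilon$. For a short loop $x$, the SMDP $M_x$ differs from $M_0$ only in that $x$ has mean reward $t/2+\epsilon$. All these SMDPs satisfy Asm. 1, because $\Lambda t\ge1$. The optimal gain is $1/2$ in $M_0$ and $1/2+\epsilon\sqrt\Lambda$ in $M_x$. In each of them, every action has $\rho^*\bar\tau-\bar r\ge0$.

Let $E$ be the event that long loops are played at least $n/2$ times. In $M_0$ every other action loses at least $\epsilon$. So if $\mathbb P_0(E)<1/2$, the expected regret in $M_0$ is at least $n\epsilon/4$.

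Suppose instead that $\mathbb P_0(E)\ge1/2$. Choose a short loop $x$ that is played at most $n/K$ times in expectation under $M_0$. Its two reward laws have Kullback–Leibler divergence at most $4\epsilon^2/\sigma^2$. The data-processing inequality and the chain rule give
$$\frac12\log\frac1{\mathbb P_x(E)}-\log2\le\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le\frac nK\cdot\frac{4\epsilon^2}{\sigma^2}=\frac14\log(e\Lambda).$$
Hence $\mathbb P_x(E)\ge1/(4\sqrt{e\Lambda})$. In $M_x$ each long loop loses $\epsilon\sqrt\Lambda$, so the expected regret in $M_x$ is at least $n\epsilon/(8\sqrt e)$.

In both cases one of the SMDPs has expected regret $\Omega(n\epsilon)=\Omega\big(\sigma\sqrt{SAn\log(e\Lambda)}\big)$. ∎
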